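# Self-Normalized Inequalities without a Logarithmic Factor for Matrix Martingales with Random Rank-One or Single-Entry Increments

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a symmetric $d\times d$ matrix martingale with square integrable, possibly unbounded, increments. We ask for which weights
$$S_n\preceq(1+o(1))(I+p[S]_n+p'\langle S\rangle_n)$$
with probability tending to one as $d\to\infty$. If the increments are multiples of uniformly random rank-one projections and $n$ is polynomial in $d$, the exact condition is $1/p+1/p'\le4$. Suppose instead that each increment changes one adaptively chosen symmetric pair of off-diagonal entries, and that each entry has predictable variation at most $d^{-\gamma}$ for a fixed $\gamma\in(2/3,1)$. Then the inequality holds if, in addition, $p\ge1$. In particular it holds with the weights $(1,1/3)$, neither of which can be lowered. The two conditions are also necessary when $I$ may be replaced by a suitably normalized deterministic matrix. We give an application to adaptive matrix regression.

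**Keywords** self-normalized processes; matrix martingales; random matrices; resolvents

**MR(2020) Subject Classification** 60E15; 60G42; 60B20

## 1. Introduction

Let $(\xi_k,\mathcal F_k)_{k\ge1}$ be real square integrable martingale differences, and put $\sigma_k^2=\mathbb E[\xi_k^2|\mathcal F_{k-1}]$. Let $\Phi_k$ be $\mathcal F_{k-1}$-measurable real symmetric $d\times d$ matrices of operator norm at most one. For $p,p'>0$, define
$$S_n=\sum_{k=1}^n\xi_k\Phi_k,\quad [S]_n=\sum_{k=1}^n\xi_k^2\Phi_k^2,\quad \langle S\rangle_n=\sum_{k=1}^n\sigma_k^2\Phi_k^2,\quad V_n=p[S]_n+p'\langle S\rangle_n.$$
We write $\preceq$ for the semidefinite order.

When $d=1$, the bound $\mathbb E\exp\{tS_n-t^2V_n/2\}\le1$ is due to Bercu and Touati [1] for $p=p'=1$, and to Delyon [2] for $(p,p')=(1/3,2/3)$. Wang [3] proved it whenever
$$\exp\{x-px^2/2\}\le1+x+p'x^2/2,\qquad x\in\mathbb R;\tag{1.1}$$
see also Bercu and Touati [4]. Thus a suitable mixture of the two variations yields the Gaussian exponential bound with no assumption beyond second moments.

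For matrices, Howard et al. [5] showed that, with Delyon's weights,
$$\mathbb P\big(tS_n\not\preceq t^2V_n/2+uI\ \text{for some }n\big)\le de^{-u}.\tag{1.2}$$
This controls $v^TS_nv/\sqrt{v^TV_nv}$, uniformly over vectors $v$ with a given size of denominator, at the level $\sqrt{2\ln d}$. The logarithm is needed for commuting increments. For a Gaussian Wigner matrix, however, the true level is $2$.

Sharp bounds without this logarithm are known for independent entries [6], Gaussian matrices [7] and independent sums [8]. Tropp [9] recently obtained a Gaussian comparison theorem for matrix martingales. The error terms in these results grow with the size of the summands, so second moments alone do not make them small. For independent bounded entries, the Ihara–Bass formula gives bounds in terms of the observed row norms [10, 11]. These are the closest precursors of our single-entry inequality. For heavy-tailed i.i.d. entries, the norm is comparable in expectation to the largest row or column norm [12]. Under finite variance it can be reduced to the Gaussian order by erasing a small submatrix [13, 14]. The results in [10–14] all rely on independence.

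We show that self-normalization gives the constant $2$ for two classes of martingales, with no bound on the increments and no symmetry. The role of (1.1) is taken by
$$\frac1{1-x+px^2}\le1+x+p'x^2,\qquad x\in\mathbb R,\tag{1.3}$$
which holds when $1/p+1/p'\le4$. For uniformly random rank-one projections $\Phi_k$ and $n$ polynomial in $d$, we obtain, with high probability,
$$S_n\preceq(1+o(1))\Big(I+\frac12[S]_n+\frac12\langle S\rangle_n\Big).\tag{1.4}$$
For adaptively chosen single-entry increments, with each entry of predictable variation at most $d^{-\gamma}$ and $\gamma\in(2/3,1)$, we obtain
$$S_n\preceq(1+o(1))\Big(I+[S]_n+\frac13\langle S\rangle_n\Big).\tag{1.5}$$
No weight in (1.4) or (1.5) can be lowered.

The proof follows the resolvent of $I+V_n-S_n$. This approach owes much to the barrier method [15, 16], recently applied to free matrix concentration in [17], and to the resolvent martingales of [18]. Our main device is to cut off the eigenvalues of the resolvent at a level $L$ after every step. The ordinary matrix Freedman inequality bounds the total amount removed by about $L\ln d$. Inversion divides this amount by $L^2$, so the logarithm moves into a small error term.

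Section 2 states the results, Section 3 treats a regression problem, and Section 4 contains the proofs.

## 2. Main results

We consider two models. In both, $P_k:=\Phi_k^2$ is an orthogonal projection.

**Model I (random directions).** Here $\Phi_k=\phi_k\phi_k^T$. The vector $\phi_k$ is $\mathcal F_{k-1}$-measurable, uniform on the unit sphere of $\mathbb R^d$ and, for $k\ge2$, independent of $\mathcal F_{k-2}\vee\sigma(\xi_{k-1})$. The conditional law of $\xi_k$ may depend on $\phi_k$ and on the whole past.

**Model II (single entries).** Here $\Phi_k=e_{i_k}e_{j_k}^T+e_{j_k}e_{i_k}^T$, where $i_k<j_k$ are $\mathcal F_{k-1}$-measurable. A pair may be visited any number of times. The largest predictable variation of an entry is
$$\nu_n=\max_{i<j}\sum_{k\le n}\sigma_k^2\mathbf 1_{\{(i_k,j_k)=(i,j)\}}.$$

Throughout, $H$ is a deterministic positive definite matrix. The basic case is $H=I$. The conditions on $H^{-1}$ below are suggested by Lehner's formula [19] for the spectral edge of a free model.

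**Theorem 2.1** *In Model I, assume $1/p+1/p'\le4$ and $\operatorname{tr}H^{-1}\le d$. There is $C=C(p,p')$ such that, with $\varepsilon=d^{-1/12}$, for every $N\ge1$,*
$$\mathbb P\big(S_n\not\preceq(1+C\varepsilon)(H+V_n)+C\varepsilon I\ \text{for some }n\le N\big)\le CN\exp\{-d^{1/12}/C\}.$$

As in the scalar case, the differences need only be square integrable. Among these weights, $(1/2,1/2)$ is the only pair with sum one, so it is the counterpart of Delyon's pair.

**Theorem 2.2** *There is an absolute constant $\varepsilon_0>0$ with the following property. In Model II, assume*
$$p\ge1,\qquad 1/p+1/p'\le4,\tag{2.1}$$
*and $\max_iH^{-1}(i,i)\le1$. Let $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\varepsilon^{40}$. For an integer $j\ge0$, let $\mathcal E_j$ be the event that, for some $n$,*
$$\nu_n\le\delta\quad\text{and}\quad S_n\not\preceq(1+8\varepsilon)(H+V_n)+\Big(8\varepsilon+\frac j{4p}\Big)I.$$
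*Then*
$$\mathbb P(\mathcal E_j)\le4de^{-1/\varepsilon}+d(\varepsilon^{-39}\delta)^{j+1}.\tag{2.2}$$
*If also $\delta\ge1/d$, then*
$$\mathbb P(\mathcal E_0)\le4de^{-1/\varepsilon}+\varepsilon^{-100}d^2\delta^3.\tag{2.3}$$

Taking $\varepsilon=(\ln d)^{-2}$ in (2.3) gives (1.5). We have not optimized the exponents, including the threshold $2/3$.

Some restriction on $\delta$ is necessary. Let $\delta=d^{-\gamma}$ and $j\ge1$. Visit each of $\lfloor d/2\rfloor$ disjoint pairs $j$ times, with independent differences equal to $\pm1/(2p)$ with probability $2p^2\delta/j$ each, and to zero otherwise. If $j\gamma<1$, then with high probability some pair receives $j$ positive values, and so
$$\lambda_{\max}(S_n-V_n)\ge j/(4p)-o(1).$$
On the other hand, with $\varepsilon=(\ln d)^{-2}$, the bound (2.2) tends to zero as soon as $(j+1)\gamma>1$.

Call $(p,p')$ *admissible* for a model if, for all $\eta,K>0$,
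$$\mathbb P\big(S_n\not\preceq(1+\eta)(H+V_n)+\eta I\big)\longrightarrow0\qquad(d\to\infty).$$
The convergence must be uniform over the matrices $H$ allowed above, and over all martingales with $n\le d^K$ in Model I, or with $\nu_n\le K/d$ in Model II.

**Theorem 2.3** (i) *A pair is admissible for Model I if and only if $1/p+1/p'\le4$. Every other pair fails already for $H=I$.*

(ii) *A pair is admissible for Model II if and only if (2.1) holds. Pairs with $p<1$, and pairs with $p=1$ and $p'<1/3$, fail already for $H=I$.*

The next result is a matrix counterpart of [3, Lemma 4.4].

**Theorem 2.4** *Let $b>0$ and $\Lambda\ge1$. Let $T_n$ be the supremum of*
$$\frac{|v^TS_nv|}{\sqrt{v^TV_nv}}$$
*over unit vectors with $b\le\sqrt{v^TV_nv}\le b\Lambda$, where $\sup\emptyset=0$.*

(i) *In Model I, if $1/p+1/p'\le4$, then with $C=C(p,p')$,*
$$\mathbb P\big(\max_{n\le N}T_n>2+Cd^{-1/12}\big)\le C(1+\ln\Lambda)N\exp\{-d^{1/12}/C\}.$$

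(ii) *In Model II, if (2.1) holds, then with an absolute constant $C$,*
$$\mathbb P\big(T_n>2+Cd^{-1/600}\text{ and }\nu_n\le b^2d^{-9/10}\text{ for some }n\big)\le C(1+\ln\Lambda)d^{-1/2}.$$

## 3. Application to linear regressions

Consider the matrix regression model
$$X_k=\Theta(i_k,j_k)+w_k,\qquad1\le k\le m^2,$$
where $\Theta$ is an unknown $m\times m$ matrix of rank at most $r$, $r\ge1$, with entries in $[-1,1]$. Each entry is visited once, in a predictable order. At step $k$ the experimenter chooses a predictable probability $\pi_k\ge\pi>0$ and observes $X_k$ with that probability. Let $\beta_k$ be the indicator of an observation. On the noise we assume only
$$\mathbb E[w_k|\mathcal F_{k-1},\beta_k]=0,\qquad\mathbb E[w_k^2|\mathcal F_{k-1},\beta_k]\le\sigma^2.$$

Put $Z(i_k,j_k)=\beta_kX_k/\pi_k$ and $t^2=\pi/(2m(1+\sigma^2))$. Define the observable weights
$$a_i=1+t^2\sum_jZ(i,j)^2,\qquad b_j=1+t^2\sum_iZ(i,j)^2.$$
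For any $m\times m$ matrix $B$, write $B^\circ(i,j)=B(i,j)/\sqrt{a_ib_j}$. Choose $\widetilde\Theta$ so that $\widetilde\Theta^\circ$ is the singular value decomposition of $Z^\circ$ truncated at rank $r$. Let $\widehat\Theta$ be $\widetilde\Theta$ with its entries clipped to $[-1,1]$.

**Theorem 3.1** *There is an absolute constant $C$ such that*
$$\mathbb E\Big[\frac1{m^2}\sum_{i,j}|\widehat\Theta(i,j)-\Theta(i,j)|\Big]\le C\sqrt{\frac{r(1+\sigma^2)}{\pi m}}.$$

For fixed $r$ and $\sigma$, the error tends to zero whenever $\pi m\to\infty$, however slowly. Using (1.2) instead would cost a factor $\sqrt{\ln m}$. For non-adaptive sampling and independent sub-Gaussian noise, bounds in the Frobenius norm are given in [20].

## 4. Proofs of theorems

We use four known facts.

**(F1)** [21] If a real martingale $M$ starts at zero and has increments bounded by $a$, then
$$\mathbb P(M_n\ge x,\ \langle M\rangle_n\le y\text{ for some }n)\le\exp\{-x^2/(2y+2ax/3)\}.$$

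**(F2)** [22, 5] If a symmetric $d\times d$ martingale $M$ starts at zero and has increments of norm at most $1/\theta$, then
$$\mathbb P\big(M_n\not\preceq\theta\langle M\rangle_n+(u/\theta)I\text{ for some }n\big)\le de^{-u}.$$

**(F3)** [23] Let $F$ be adapted and nondecreasing, with $F_0=0$ and $\mathbb E[F_N-F_{k-1}|\mathcal F_k]\le a$ for $1\le k\le N$. Then $\mathbb E\exp\{F_N/(2a)\}\le2$.

**(F4)** [24] The function $f(y)=(1+y)^{-1}-1$ is operator convex on $(-1,\infty)$ and vanishes at zero. Hence $f(BYB^T)\preceq Bf(Y)B^T$ whenever $\|B\|\le1$ and $I+Y\succ0$.

Put $g(x)=(1-x+px^2)^{-1}$. The function $\psi$ below is a resolvent analogue of Catoni's influence function [25].

**Lemma 4.1** *If $1/p+1/p'\le4$, then $g>0$ and (1.3) holds. If also $p\ge1$, there is an odd function $\psi$ such that*
$$g(x)\le1+\psi(x),\qquad|\psi(x)|\le\min(|x|,1),\qquad|\psi(x)-x|\le p'x^2.$$

**Proof** We have $p>1/4$, so $g>0$. Moreover,
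$$(1-x+px^2)(1+x+p'x^2)=1+x^2\big(p+p'-1+(p-p')x+pp'x^2\big).\tag{4.1}$$
The quadratic on the right has discriminant $(p+p')(p+p'-4pp')\le0$, which proves (1.3).

Now let $p\ge1$, and set $\psi(x)=\min\{x,1-g(-x)\}$ for $x\ge0$. Then $g(-x)\le1-\psi(x)$ and $0\le\psi(x)\le\min(x,1)$. By (1.3) at $-x$, we have $0\le x-\psi(x)\le p'x^2$. Finally, for $x\ge0$,
$$g(x)\le\frac{1+x}{1+x^3}\le1+x,\qquad g(x)+g(-x)=\frac{2(1+px^2)}{(1+px^2)^2-x^2}\le2.$$
These two bounds give $g(x)\le1+\psi(x)$. □

For a constant $\kappa$, define
$$c_k=(p'+\kappa\varepsilon)\sigma_k^2,\qquad Y_k=(p\xi_k^2+c_k)P_k-\xi_k\Phi_k.$$
Since $p>1/4$, we have $I+Y_k\succ0$.

**Lemma 4.2** *In each of the following cases there are martingale differences $\zeta_k$, with $|\zeta_k|\le\kappa$ and conditional variances $s_k^2$, such that*
$$f(Y_k)\preceq\zeta_k\Phi_k-\varepsilon s_k^2P_k.\tag{4.2}$$

(i) *Model I, with $1/p+1/p'\le4$, a suitable $\kappa=\kappa(p)$, and $\varepsilon\le1/\kappa$.*

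(ii) *Model II, with (2.1), $p'\le1/3$, $\kappa=2$, $\varepsilon\le1/6$ and $\sigma_k^2\le\varepsilon/8$. In this case also $s_k\le\sigma_k$.*

**Proof** We drop the index $k$. Expectations are conditional on $\mathcal F_{k-1}$.

(i) Let $\ell\ge1$ bound both $g$ and $|g'|$, and take $\kappa=2\ell^2$. The function $h=g/(1+cg)$ and its derivative are also bounded by $\ell$, and $f(Y)=(h(\xi)-1)P$. Put $\zeta=h(\xi)-\mathbb Eh(\xi)$, so that $|\zeta|\le\ell$ and $s^2\le\ell^2\min(\sigma^2,1)$.

By (1.3), $\mathbb Eg(\xi)\le1+p'\sigma^2$. Since $y\mapsto y/(1+cy)$ is increasing and concave,
$$\mathbb Eh(\xi)\le\frac1{(1+p'\sigma^2)^{-1}+c}\le\frac1{1+\kappa\varepsilon\sigma^2}\le1-\frac{\kappa\varepsilon}2\min(\sigma^2,1)\le1-\varepsilon s^2.$$

(ii) On the eigenspace of $\Phi$ for the eigenvalue $\pm1$, Lemma 4.1 bounds $(I+Y)^{-1}$ by $y/(1+cy)$, where $y=1\pm\psi(\xi)\in[0,2]$. Also,
$$\frac y{1+cy}\le y-cy^2+c^2y^3\le1\pm(1-2c)\psi(\xi)-c+8c^2.$$
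Thus $f(Y)\preceq(1-2c)\psi(\xi)\Phi-(c-8c^2)P$. Put $\zeta=(1-2c)(\psi(\xi)-\mathbb E\psi(\xi))$. The claim follows from $|\mathbb E\psi(\xi)|\le p'\sigma^2$ and $8c^2\le8\sigma^4\le\varepsilon\sigma^2$. □

We now construct the truncated resolvent. Let $\varepsilon\le\min(1/6,1/\kappa)$, and set
$$L=\varepsilon^{-3},\qquad R_0=\min\{(1-2\varepsilon)H^{-1},L\},$$
where the minimum acts on eigenvalues. Certain steps will be declared *active*, by a predictable rule which ensures that
$$\|P_kR_{k-1}P_k\|\le1\quad\text{at every active step}.\tag{4.3}$$
Put $\widetilde R_k=(R_{k-1}^{-1}+Y_k)^{-1}$ at an active step, and $\widetilde R_k=R_{k-1}$ otherwise. Define
$$R_k=\min\{\widetilde R_k,L\},\qquad M_n=\sum_{k\le n,\ \mathrm{active}}\zeta_kR_{k-1}\Phi_kR_{k-1},\qquad A_n=R_0+M_n-R_n.$$

**Lemma 4.3** *The matrices $R_n$ are well defined and positive definite, and $A_n$ is nondecreasing. Moreover, $\|\Delta M_k\|\le L|\zeta_k|$, $\langle M\rangle_n\preceq\varepsilon^{-4}A_n$, and*
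$$\mathbb P(\|A_n\|>5\varepsilon^{-5}\text{ for some }n)\le de^{-1/\varepsilon}.\tag{4.4}$$
*Whenever $\|A_n\|\le5\varepsilon^{-5}$,*
$$R_n^{-1}\preceq(1+3\varepsilon)H+6\varepsilon I+\sum_{k\le n,\ \mathrm{active}}Y_k.\tag{4.5}$$

**Proof** Nothing changes at inactive steps. Consider an active step, and write $R=R_{k-1}$. By (4.3), $B=R^{1/2}P_k$ is a contraction. Hence $I+BY_kB^T\succ0$, and (F4) gives
$$\widetilde R_k=R^{1/2}(I+BY_kB^T)^{-1}R^{1/2}\preceq R+Rf(Y_k)R.$$
By (4.2),
$$\Delta A_k\succeq\varepsilon s_k^2RP_kR+(\widetilde R_k-R_k),\tag{4.6}$$
and both terms on the right are positive semidefinite.

Since $R^2\preceq LR$, condition (4.3) gives $P_kR^2P_k\preceq LP_k$. Therefore
$$\|R\Phi_kR\|\le L,\qquad(R\Phi_kR)^2\preceq L\,RP_kR.$$
Together with (4.6), this proves the bounds on $\Delta M_k$ and $\langle M\rangle_n$.

Apply (F2) with $\theta=\varepsilon^4/2$ and $u=1/\varepsilon$. Outside an event of probability $de^{-1/\varepsilon}$, for all $n$,
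$$A_n\preceq R_0+M_n\preceq\varepsilon^{-3}I+\tfrac12A_n+2\varepsilon^{-5}I.$$
This implies (4.4).

For $y\ge L$ we have $1/L-1/y\le(y-L)/L^2$. Hence, by (4.6),
$$R_k^{-1}-\widetilde R_k^{-1}\preceq L^{-2}(\widetilde R_k-R_k)\preceq\varepsilon^6\Delta A_k.$$
Summing over $k$ and using $R_0^{-1}\preceq(1+3\varepsilon)H+\varepsilon I$, we obtain (4.5). □

**Proof of Theorem 2.1** By enlarging $C$, we may assume that $d$ is large. Declare step $k$ active if $\phi_k^TR_{k-1}\phi_k\le1$. We show that, with high probability, all steps are active.

Let $m_n=d^{-1}\operatorname{tr}M_n$. The increments of $M$ have rank at most one, so
$$|\Delta m_k|\le\varepsilon^{-4}/d,\qquad\langle m\rangle_n=d^{-2}\operatorname{tr}\langle M\rangle_n\le\varepsilon^{-4}\|A_n\|/d.$$
By (4.4) and (F1), outside an event of probability $de^{-1/\varepsilon}+\exp\{-d\varepsilon^{11}/11\}$, we have $\|A_n\|\le5\varepsilon^{-5}$ and $m_n\le\varepsilon$ for all $n$. In that case
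$$d^{-1}\operatorname{tr}R_n\le d^{-1}\operatorname{tr}R_0+m_n\le1-\varepsilon.$$

The vector $\phi_k$ is independent of $R_{k-1}$, and $\phi\mapsto\phi^TR_{k-1}\phi$ is $2L$-Lipschitz on the sphere. Lévy's concentration inequality gives
$$\mathbb P\big(\phi_k^TR_{k-1}\phi_k>d^{-1}\operatorname{tr}R_{k-1}+\varepsilon\big)\le2\exp\{-d\varepsilon^8/C\}.$$
Thus, outside an event of the stated probability, every step $k\le N$ is active and (4.5) holds. Since $R_n^{-1}\succ0$ and
$$\sum_{k\le n}Y_k=V_n+\kappa\varepsilon\langle S\rangle_n-S_n,$$
the theorem follows. □

**Proof of Theorem 2.2** By monotonicity we may take $p'=p/(4p-1)\in(1/4,1/3]$. We may assume $\ln d\le1/\varepsilon$, since otherwise both bounds exceed one. Replacing $\xi_k$ by $\xi_k\mathbf 1_{\{\nu_k\le\delta\}}$, we may assume $\nu_n\le\delta$ for all $n$. It suffices to work on a finite horizon $n\le N$, because the bounds do not depend on $N$. All numerical inequalities below hold once $\varepsilon_0$ is small enough.

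*Step 1: The active steps.* Put
$$F_n(l)=\Big(\sum_i\max_{k\le n}M_k(l,i)^2\Big)^{1/2}.$$
Let $T$ be the first $n\le N$ at which one of the conditions
$$\max_lM_n(l,l)\le\varepsilon,\qquad\|A_n\|\le5\varepsilon^{-5},\qquad\max_lF_n(l)\le\varepsilon^{-5}\tag{4.7}$$
fails, with $T=\infty$ if there is none. For $n<T$,
$$R_n(l,l)+A_n(l,l)=R_0(l,l)+M_n(l,l)\le1-\varepsilon.\tag{4.8}$$

At step $k$, call $l$ and $i$ *neighbours* if $l=i$ or $|R_{k-1}(l,i)|>\varepsilon^3$. A step $k\le T$ is *blocked* if $i_k$ and $j_k$ have a common neighbour, and active otherwise. Steps after $T$ are neither. This rule is predictable. At an active step, the definition and (4.8) give
$$|R_{k-1}(i_k,j_k)|\le\varepsilon^3,\qquad\max_l|R_{k-1}(l,i_k)R_{k-1}(l,j_k)|\le\varepsilon^3.\tag{4.9}$$
Now (4.8) and (4.9) imply (4.3).

*Step 2: A pathwise bound on the rows.* Let $\rho_{li}=\max_{n<T}|R_n(l,i)|$. We claim that
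$$\sum_i\rho_{li}^2\le4\varepsilon^{-10}\quad\text{for every }l.\tag{4.10}$$

We bound the contribution of $A$ by the Rademacher–Menshov argument. Fix $l$, interpolate $(A_n)_{n<T}$ linearly, and put $h=\lceil\log_2d\rceil$. By (4.8), time can be cut into $2^h$ intervals on each of which $A(l,l)$ increases by at most $1/d$. Every initial segment of time consists of at most one dyadic block of each of the $h+1$ sizes, followed by part of one interval.

The increment $D\succeq0$ of $A$ over a block satisfies
$$\|De_l\|^2\le\|D\|D(l,l)\le5\varepsilon^{-5}D(l,l).$$
The sum of these quantities over all blocks of one size is at most $5\varepsilon^{-5}$. An increment over part of one interval satisfies $D(l,i)^2\le D(l,l)D(i,i)\le1/d$. By Minkowski's inequality,
$$\Big(\sum_i\max_{n<T}A_n(l,i)^2\Big)^{1/2}\le(h+1)\sqrt5\,\varepsilon^{-5/2}+1\le\varepsilon^{-4}.$$
Since $R_n=R_0+M_n-A_n$ and $\|R_0e_l\|\le\varepsilon^{-3}$, the last condition in (4.7) gives (4.10).

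Consequently, for all indices $a,b$, the real martingale $M(a,b)$ satisfies
$$\langle M(a,b)\rangle_N\le\delta\sum_{i<j}(\rho_{ai}\rho_{bj}+\rho_{aj}\rho_{bi})^2\le32\delta\varepsilon^{-20}.\tag{4.11}$$

*Step 3: The probability of stopping.* By (4.9), the increments of $M(l,l)$ are bounded by $4\varepsilon^3$. So (F1) and (4.11) show that the first condition in (4.7) fails with probability at most $de^{-1/\varepsilon}$. By (4.4), the same bound holds for the second condition.

For the third, Lemma 4.3 and (4.8) give $\langle M\rangle_n(l,l)\le\varepsilon^{-4}$ for $n<T$. Step $T$ adds at most $\delta L^2$. Hence
$$\sum_i\langle M(l,i)\rangle_N=\langle M\rangle_N(l,l)\le2\varepsilon^{-4}.$$
By Minkowski's inequality,
$$F_N(l)-F_{k-1}(l)\le\|\Delta M_ke_l\|+\Big(\sum_i\max_{n\ge k}\big(M_n(l,i)-M_k(l,i)\big)^2\Big)^{1/2}.$$
By Doob's inequality, the conditional expectation of the right side given $\mathcal F_k$ is at most $2\varepsilon^{-3}+\sqrt8\,\varepsilon^{-2}\le3\varepsilon^{-3}$. Now (F3) yields
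$$\mathbb P(F_N(l)>\varepsilon^{-5})\le2\exp\{-\varepsilon^{-2}/6\}\le e^{-1/\varepsilon}.$$
Altogether, $\mathbb P(T<\infty)\le3de^{-1/\varepsilon}$.

*Step 4: The blocked steps.* By (4.10), each index has at most $5\varepsilon^{-16}$ distinct neighbours over all steps $k\le T$. It therefore belongs to at most $25\varepsilon^{-32}$ pairs that are ever blocked. Thus, pathwise,
$$\sum_{k\ \mathrm{blocked}}\sigma_k^2P_k\preceq\varepsilon^{-33}\delta I\preceq\varepsilon^7I.\tag{4.12}$$

Put $\xi_k'=\xi_k\mathbf 1_{\{|\xi_k|\le\varepsilon^3\}}$. Then $|\mathbb E[\xi_k'|\mathcal F_{k-1}]|\le\varepsilon^{-3}\sigma_k^2$. Apply (F2) to the centred sum over blocked steps, with $\theta=\varepsilon^{-2}$ and $u=1/\varepsilon$. Outside an event of probability $de^{-1/\varepsilon}$, for all $n$,
$$\sum_{k\le n,\ \mathrm{blocked}}\xi_k'\Phi_k\preceq(\varepsilon^4+\varepsilon^5+\varepsilon)I\preceq2\varepsilon I.$$

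Call a blocked step *large* if $|\xi_k|>\varepsilon^3$, and let $J=\sum_{k\ \mathrm{large}}P_k$. We always have $\xi_k\Phi_k-p\xi_k^2P_k\preceq P_k/(4p)$. Combine these bounds with (4.5) and $p'+2\varepsilon\le(1+8\varepsilon)p'$. Outside an event of probability $4de^{-1/\varepsilon}$, we get $T=\infty$ and, for all $n$,
$$(1+8\varepsilon)(H+V_n)+8\varepsilon I-S_n\succeq R_n^{-1}-\frac J{4p}.\tag{4.13}$$

Let $\chi_k^a$ indicate that step $k$ is large and involves the index $a$. By Chebyshev's inequality and (4.12),
$$\sum_k\mathbb E[\chi_k^a|\mathcal F_{k-1}]\le\mu:=\varepsilon^{-39}\delta.\tag{4.14}$$
Conditioning at the successive times at which $\chi_k^a=1$, we get $\mathbb P(J(a,a)\ge j+1)\le\mu^{j+1}$. Since $J$ is diagonal and $R_n^{-1}\succ0$, inequality (2.2) follows.

*Step 5: Absorbing the large steps.* For (2.3), we show that the right side of (4.13) is positive semidefinite with high probability. Let $\tau_a$ be the first $k$ with $\chi_k^a=1$, and put $G_n=R_0+M_n$. Fix $a,b$ and define
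$$U_n=128\delta\varepsilon^{-20}+\max_{k\le n}G_k(a,b)^2.$$
Doob's inequality and (4.11) give $\mathbb E[U_N|\mathcal F_k]\le3U_k$. Also $U_k=U_{k-1}$ at blocked steps. So, for any stopping time $\tau$ and any index $l$, (4.14) gives
$$\mathbb E[U_N\mathbf 1_{\{\tau<\tau_l<\infty\}}]\le3\sum_k\mathbb E[U_{k-1}\mathbf 1_{\{\tau<k\}}\chi_k^l]\le3\mu\,\mathbb E[U_N\mathbf 1_{\{\tau<\infty\}}].$$
Using this with $(\tau,l)=(\tau_a,b)$ and then with $(0,a)$, we obtain
$$\mathbb E[U_N\mathbf 1_{\{\tau_a<\tau_b<\infty\}}]\le27\mu^2U_0.$$
Hence the random variable
$$Q=2\sum_{a,b}\mathbf 1_{\{\tau_a<\tau_b<\infty\}}\max_nG_n(a,b)^2$$
satisfies $\mathbb EQ\le54\mu^2(dL^2+128d^2\delta\varepsilon^{-20})$. Since $d\delta\ge1$,
$$\mathbb P(Q>1\text{ or }\|J\|>1)\le\mathbb EQ+d\mu^2\le\varepsilon^{-100}d^2\delta^3.$$

Suppose that $Q\le1$, $\|J\|\le1$ and $T=\infty$. Then the large steps involve disjoint pairs, and $J$ is the projection onto their coordinates. The matrix $G_n=R_n+A_n$ is positive semidefinite, with diagonal at most one. So the $2\times2$ diagonal blocks of $JG_nJ$ given by these pairs have norm at most $2$. The rest of $JG_nJ$ has Hilbert–Schmidt norm at most $\sqrt Q\le1$. Therefore
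$$\|R_n^{1/2}JR_n^{1/2}\|=\|JR_nJ\|\le\|JG_nJ\|\le3,$$
that is, $R_n^{-1}\succeq J/3\succeq J/(4p)$. Together with (4.13), this proves (2.3). □

**Proof of Theorem 2.3** Sufficiency follows from Theorem 2.1, and from (2.3) with $\delta=\max(K,1)/d$ and $\varepsilon=d^{-1/250}$.

For necessity, each example below gives, with probability tending to one, a nonzero vector $v$ such that
$$v^T(S_n-H-V_n)v\ge c\,v^T(I+H+V_n)v,$$
where $c>0$ does not depend on $d$. This contradicts admissibility for $\eta<c$. The terms $o(1)$ are meant in probability.

(i) Fix real numbers $x$ and $y\ne0$. Put $n=d^3$, $\rho=y^2/d^2$ and $\xi_k=x(\beta_k-\rho)$, where the $\beta_k$ are independent Bernoulli$(\rho)$ variables, independent of the directions. Let $W=\sum_k\beta_kP_k$. The expected squared Hilbert–Schmidt norm of $\rho\sum_kP_k-y^2I$ is at most $n\rho^2\to0$. Hence, in operator norm,
$$S_n=x(W-y^2I)+o(1),\qquad V_n=x^2(pW+p'y^2I)+o(1).$$

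By the Marchenko–Pastur theorem [26], the limiting spectral distribution of $W$ has both points $(1\pm|y|)^2$ in its support. So $W$ has a unit eigenvector $v$ with eigenvalue $(1+y)^2+o(1)$. With $D=p(1+y)^2+p'y^2$ and $x=(1+2y)/(2D)$, we get
$$v^T(S_n-V_n)v=\frac{((1+y)+y)^2}{4D}+o(1).$$
By the equality case of the Cauchy–Schwarz inequality, the supremum of the fraction over $y$ is $(1/p+1/p')/4$. If this exceeds one, the pair fails for $H=I$.

(ii) First suppose that $p\ge1$ and $1/p+1/p'>4$. Then $a=(p-p')/(2pp')$ is positive, and (4.1) at $x=-a$ gives
$$\Delta:=g_0-1+a-p'a^2>0,\qquad\text{where }g_0=(1+a+pa^2)^{-1}.$$

Take a set of $m$ indices, and visit each of its pairs once, with $\xi=-a(\beta-\lambda/m)$. Here the $\beta$ are independent Bernoulli$(\lambda/m)$ variables. On this set, put $v_i=1$ if $i$ is isolated in the graph $\{\beta=1\}$, and $v_i=g_0$ otherwise. The graph has $(\lambda/2+o(1))m$ edges and $(e^{-\lambda}+o(1))m$ isolated vertices. So the contributions $S',V'$ of these steps satisfy, as $m\to\infty$,
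$$\begin{aligned}\frac1m\Big(v^T(S'-V')v-\sum_i(1-v_i)^2\Big)&=\lambda\big(a-(a+pa^2)g_0^2-p'a^2-(1-g_0)^2\big)+O(\lambda^2)+o(1)\\&=\lambda\Delta+O(\lambda^2)+o(1).\end{aligned}\tag{4.15}$$
Fix $\lambda>0$ so small that the limit is positive. Take $m=d$ and
$$H=(1+2d^{-1/2})I-d^{-1}\mathbf 1\mathbf 1^T.$$
Then $H^{-1}(i,i)\le1$ and $v^THv\le\sum_i(1-v_i)^2+2\sqrt d$. By (4.15), the pair is not admissible.

Now let $H=I$. Fix a large integer $q$ and put $b=q^{-1/4}$. Visit each pair once, with independent differences equal to $\pm b$ with probability $1/(4d)$ each, and to zero otherwise. By the second moment method, there is $c_q>0$ such that, with probability tending to one, at least $c_qd$ components of the resulting graph are stars with $q$ leaves and all signs positive.

Select $\lfloor c_qd\rfloor$ such stars. Let $v$ equal $1/b$ at their centres, take values in $[0,1]$ on their leaves, and vanish elsewhere. At this stage each star contributes to $v^T(I+V-S)v$ the amount
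$$\sum_{i\ \mathrm{leaf}}\big((1-v_i)^2+p-1+O(q^{-1/2})\big).\tag{4.16}$$

If $p<1$, take $v_i=1$ on the leaves and $q$ large. Then (4.16) is negative, and the pair fails.

If $p=1$ and $p'<1/3$, continue the martingale by running the construction of (4.15) on the set of selected leaves. This is a predictable choice, and $\nu_n=O(1/d)$. For $q$ large, the gain in (4.15) exceeds the error in (4.16), so this pair fails too. □

**Proof of Theorem 2.4** We use a geometric grid, as in [27, 3]. Take $\varepsilon=d^{-1/12}$ in (i). In (ii), take $\varepsilon=d^{-1/600}$ and $\delta=d^{-9/10}$. We may assume that $d$ is large.

Apply Theorem 2.1 or (2.3), with $H=I$, to the differences $\pm t\xi_k$, for
$$t=b^{-1}(1+\varepsilon)^{-l},\qquad l=0,1,\dots,\lceil2\varepsilon^{-1}\ln\Lambda\rceil.$$
The union of the exceptional events has at most the stated probability. If $s=\sqrt{v^TV_nv}$ lies in $[b,b\Lambda]$, then some grid point satisfies $(1+\varepsilon)^{-1}\le ts\le1$. Outside the exceptional events,
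$$|v^TS_nv|\le(1+C\varepsilon)(t^{-1}+ts^2)\le(2+C'\varepsilon)s.\qquad\square$$

**Proof of Theorem 3.1** We may assume that $d=2m$ is large. The matrix
$$S=\begin{pmatrix}0&Z-\Theta\\(Z-\Theta)^T&0\end{pmatrix}$$
is the final value of a martingale in Model II, with $\nu_{m^2}\le(1+\sigma^2)/\pi=1/(dt^2)$. Apply (2.3) to $tS$, with $H=I$, weights $(1,1/3)$, $\delta=1/d$ and $\varepsilon=d^{-1/250}$. Using $(Z(i,j)-\Theta(i,j))^2\le2Z(i,j)^2+2$, we get, with probability at least $1-Cm^{-1/2}$,
$$tS\preceq2(I+t^2V_{m^2})\preceq5\operatorname{diag}(a_1,\dots,a_m,b_1,\dots,b_m).$$

On this event $\|(Z-\Theta)^\circ\|\le5/t$. Since $\Theta^\circ$ has rank at most $r$, the matrix $(\widetilde\Theta-\Theta)^\circ$ has rank at most $2r$ and norm at most $10/t$. Clipping does not increase any error, so the Cauchy–Schwarz inequality gives
$$\sum_{i,j}|\widehat\Theta(i,j)-\Theta(i,j)|\le\frac{10\sqrt{2r}}t\Big(\sum_ia_i\sum_jb_j\Big)^{1/2}.$$
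The sums $\sum_ia_i$ and $\sum_jb_j$ are equal and have expectation at most $3m/2$. Off the event, each error is at most $2$. The expected mean error is therefore at most
$$30\sqrt{\frac{r(1+\sigma^2)}{\pi m}}+\frac{2C}{\sqrt m},$$
which proves the theorem. □
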